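\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheoremstyle{bfnote}{}{}{\itshape}{}{\bfseries}{.}{ }%
{\thmname{#1}\thmnumber{ #2}\thmnote{ (#3)}}
\theoremstyle{bfnote}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\real}{\mathbb R}
\newcommand{\ones}{\mathbf 1_n}
\newcommand{\dt}{\,\mathrm dt}
\newcommand{\cost}{\|\mathscr G\|_2^2}
\DeclareMathOperator{\trace}{Trace}
\DeclareMathOperator{\diag}{diag}

\title{\bf\huge Performance Bounds for Virtual Inertia Placement
from an Energy Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The benefit of installing virtual inertia in a power grid is often
measured by an $\mathscr H_2$ norm of the linearized swing equations.
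Poolla, Bolognani, and D\"orfler bounded this norm from above and below
for arbitrary inertia, damping, and disturbance profiles. Their proof,
as well as the later covariance analysis of Wang et al., rests on a
Lyapunov equation whose zero mode needs separate treatment. We give a
short proof that uses no Lyapunov equation, no eigenvalues, and no
removal of the zero mode. Up to a diagonal scaling, each row of the
impulse response is the frequency trajectory of an unforced motion of
the same grid, and such a motion dissipates exactly its initial energy.
These two facts give the bounds in full generality, including the
sharper form in terms of disturbance-damping ratios. The known
closed-form cases follow as corollaries.
\end{abstract}

\section{Introduction}

A grid supplied largely through power converters stores little kinetic
energy, and its frequency reacts quickly to any power imbalance.
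Converters can be controlled to imitate the missing inertia, but this
service is limited, and one has to decide which buses should receive it.
Poolla, Bolognani, and D\"orfler \cite{PBD} cast this decision as the
minimization of an $\mathscr H_2$ norm. Their main analytic result
\cite[Theorem~2]{PBD} encloses this non-convex cost between two multiples
of an explicit convex function of the inertia coefficients.

The proof in \cite{PBD} starts from the stability of all modes but one.
It shows that the observability Gramian is the unique solution of a
singular Lyapunov equation with a side constraint. It then partitions
the Gramian, derives a trace identity from each of two block equations,
and eliminates the off-diagonal block between them.

The closest later work, and the most direct alternative we know of, is
by Wang et al.\ \cite{Wang}; see also the account in
\cite[Section~3]{Wu}. They diagonalize the inertia-weighted Laplacian,
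delete the zero mode, and characterize the stationary covariance by the
Lyapunov equation of the remaining stable system. They solve this
equation when the ratio of disturbance to damping is uniform, and deduce
matrix bounds for general ratios. Taking weighted traces gives the
theorem of \cite{PBD} with sharper constants. A parallel result in
statistical mechanics is that the covariance of a harmonic chain is
linear in the temperatures of its heat baths, and is the Gibbs covariance
when they coincide \cite[Section~2]{BLL}.

Our contribution is a proof that works directly with trajectories of the
swing equation. The uniform case need not be solved first, there is no
matrix equation whose solution must be found or shown to be unique, and
no stability theorem is quoted. The only convergence statement required
is proved in a few lines in Lemma~\ref{lem:energy}.

Both ingredients are classical. One is the energy balance of a damped
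mechanical system. The other is reciprocity, in the state-space form due
to Willems \cite{Willems}: a symmetric matrix maps trajectories of the
system to trajectories of its transpose. For this property and its role
in power networks, see \cite[Section~2.1 and Example~5.2]{vdS} and
\cite{Pates}. Their combination can be read as a deterministic version
of the fluctuation-dissipation relation behind the covariance formulas
above. We have not seen the performance bounds derived in this way, and
we claim only the derivation. In particular, the sharper constants are
due to \cite{Wang}.

Section~\ref{sec:problem} sets up the model and proves the energy
balance. Section~\ref{sec:allocation} proves the bounds and recovers the
closed-form cases. Section~\ref{sec:conclusions} contains closing remarks.

\paragraph*{Notation}
We write $\ones$ for the all-ones vector, $\|\cdot\|_F$ for the Frobenius
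norm, and $\mathscr L_2$ for the square-integrable functions on
$[0,\infty)$. For scalars $x_1,\dots,x_n$, we set
$\underline x=\min_i x_i$ and $\overline x=\max_i x_i$. If $X$ is
symmetric positive semidefinite, then $X^{1/2}$ is its positive
semidefinite square root and $X^\dagger$ is its Moore--Penrose inverse.
The latter is symmetric, with $XX^\dagger X=X$ and
$X^\dagger XX^\dagger=X^\dagger$.

\section{Problem Formulation}
\label{sec:problem}

\subsection{System model}

We use the model of \cite{PBD}. The voltage angles $\theta\in\real^n$ of
a connected\footnote{Connectivity is also required in \cite{PBD}, where it
enters through $LL^\dagger=I-\ones\ones\T/n$. Some such hypothesis is
necessary: if two buses are not joined, an impulse at one of them leaves
a permanent angle difference, whose cost is infinite.}
grid with $n$ buses obey
\begin{equation}
\label{eq:swing}
M\ddot\theta+D\dot\theta+L\theta=V^{1/2}\eta .
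\end{equation}
The matrices $M=\diag\{m_i\}$, $D=\diag\{d_i\}$, and $V=\diag\{v_i\}$
collect the inertia coefficients $m_i>0$, the damping coefficients
$d_i>0$, and the strengths $v_i\ge0$ of the disturbance $\eta$. The
Laplacian $L$ of the line susceptances is symmetric positive
semidefinite, and its range is $\ones^\perp$. For the state
$(\theta,\dot\theta)$, the system and input matrices are
\begin{equation}
\label{eq:AB}
A=\begin{bmatrix}0&I\\-M^{-1}L&-M^{-1}D\end{bmatrix},\quad
B=\begin{bmatrix}0\\M^{-1}V^{1/2}\end{bmatrix}.
\end{equation}

\subsection{Coherency performance metric}

Loss of coherency is penalized at the rate
$\theta\T N\theta+\dot\theta\T S\dot\theta$. Here $N$ is symmetric
positive semidefinite with $N\ones=0$, and $S=\diag\{s_i\}$ with
$s_i\ge0$. This includes the setting of \cite{PBD}, in which $N$ is a
graph Laplacian. The corresponding output matrix is
\begin{equation}
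\label{eq:C}
C=\begin{bmatrix}N^{1/2}&0\\0&S^{1/2}\end{bmatrix},
\end{equation}
and the squared $\mathscr H_2$ norm of $\mathscr G=(A,B,C)$ is by
definition
\begin{equation}
\label{eq:H2}
\cost=\int_0^\infty\|Ce^{At}B\|_F^2\dt .
\end{equation}

We will evaluate \eqref{eq:H2} by means of \emph{free motions}, by which
we mean solutions $\phi:[0,\infty)\to\real^n$ of
\begin{equation}
\label{eq:free}
M\ddot\phi+D\dot\phi+L\phi=0 .
\end{equation}
The energy of a free motion is
$E=\frac12\dot\phi\T M\dot\phi+\frac12\phi\T L\phi\ge0$.

\begin{lemma}[Energy balance]
\label{lem:energy}
Every free motion satisfies
\begin{equation}
\label{eq:balance}
\int_0^\infty\dot\phi\T D\dot\phi\dt=E(0).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:free},
$\dot E=\dot\phi\T(M\ddot\phi+L\phi)=-\dot\phi\T D\dot\phi$, so it
suffices to show that $E(t)\to0$. Since $E\ge0$ and $D$ is positive
definite, integrating this identity gives $\dot\phi\in\mathscr L_2$.
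As $\dot\phi$ is itself a free motion, also $\ddot\phi\in\mathscr L_2$,
and then $L\phi\in\mathscr L_2$ by \eqref{eq:free}. Therefore
\[
E=\tfrac12\dot\phi\T M\dot\phi+\tfrac12(L\phi)\T L^\dagger(L\phi)
\]
is integrable. Being nonincreasing, it tends to zero.
\end{proof}

\section{Optimal inertia allocation}
\label{sec:allocation}

The allocation problem of \cite{PBD} is
\begin{equation}
\label{eq:allocation}
\underset{m\in\mathcal M}{\text{minimize}}\quad\cost ,
\end{equation}
where the polytope $\mathcal M\subset\real^n_{>0}$ is defined by a budget
on $\sum_i m_i$ and by lower and upper limits on each $m_i$. The
estimates below hold for every $m\in\real^n_{>0}$.

\subsection{Performance bounds}

Let $\lambda_i=v_i/d_i$ be the disturbance-damping ratio at bus $i$, and
set
\begin{equation}
\label{eq:K}
K=\trace(NL^\dagger)+\sum_{i=1}^n\frac{s_i}{m_i}.
\end{equation}
The outermost bounds in the next statement are those of
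\cite[Theorem~2]{PBD}.

\begin{theorem}[Performance bounds]
\label{thm:bounds}
The system \eqref{eq:AB}--\eqref{eq:C} satisfies
\begin{equation}
\label{eq:bounds}
\frac{\underline v}{2\overline d}\,K
\le\frac{\underline\lambda}{2}\,K
\le\cost
\le\frac{\overline\lambda}{2}\,K
\le\frac{\overline v}{2\underline d}\,K .
\end{equation}
\end{theorem}

\begin{proof}
For $k=1,\dots,2n$, write the $k$-th row of $C$ as $[\,f_k\T\ \ p_k\T\,]$
with $f_k,p_k\in\real^n$. Since $N^{1/2}\ones=0$, each $f_k$ lies in the
range of $L$, so $LL^\dagger f_k=f_k$. Let $\phi_k$ be the free motion
with
\[
\phi_k(0)=-L^\dagger f_k,\qquad \dot\phi_k(0)=M^{-1}p_k .
\]
By \eqref{eq:free}, its force and momentum evolve according to
\begin{equation}
\label{eq:reciprocity}
\frac{\mathrm d}{\mathrm dt}
\begin{bmatrix}-L\phi_k\\M\dot\phi_k\end{bmatrix}
=\underbrace{\begin{bmatrix}0&-LM^{-1}\\I&-DM^{-1}\end{bmatrix}}_{=A\T}
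\begin{bmatrix}-L\phi_k\\M\dot\phi_k\end{bmatrix},
\end{equation}
starting from $(f_k,p_k)$, the $k$-th column of $C\T$. Hence the $k$-th
column of $(Ce^{At}B)\T=B\T e^{A\T t}C\T$ is
\[
B\T\begin{bmatrix}-L\phi_k\\M\dot\phi_k\end{bmatrix}
=V^{1/2}\dot\phi_k ,
\]
and \eqref{eq:H2} becomes
\begin{equation}
\label{eq:Vsum}
\cost=\sum_{k=1}^{2n}\int_0^\infty\dot\phi_k\T V\dot\phi_k\dt .
\end{equation}
With $D$ in place of $V$, Lemma~\ref{lem:energy} evaluates this sum:
\begin{equation}
\label{eq:Dsum}
\begin{split}
\sum_{k=1}^{2n}\int_0^\infty\dot\phi_k\T D\dot\phi_k\dt
&=\frac12\sum_{k=1}^{2n}\bigl(f_k\T L^\dagger f_k+p_k\T M^{-1}p_k\bigr)\\
&=\frac K2 ,
\end{split}
\end{equation}
because $\sum_k f_kf_k\T=N$ and $\sum_k p_kp_k\T=S$. Now
\eqref{eq:bounds} follows from the inequalities between diagonal matrices
\[
(\underline v/\overline d)\,D\preceq\underline\lambda D\preceq V
\preceq\overline\lambda D\preceq(\overline v/\underline d)\,D .
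\qedhere
\]
\end{proof}

The proof explains the form of $K$. Its two terms are twice the potential
energy and twice the kinetic energy with which the motions $\phi_k$
start. This is why the network appears only in the first term and the
inertia only in the second. The zero mode needs no special care, since a
common shift of all angles changes neither $L\phi_k$ nor $\dot\phi_k$.

Diagonality plays no role in \eqref{eq:Vsum} and \eqref{eq:Dsum}. Both
hold for symmetric $M,D\succ0$ and $L,N,S,V\succeq0$ whenever the range of
$N$ lies in that of $L$, with $K=\trace(NL^\dagger+SM^{-1})$. The inner
bounds in \eqref{eq:bounds} then hold for any constants such that
$\underline\lambda D\preceq V\preceq\overline\lambda D$. This covers, for
example, spatially correlated disturbances.

\subsection{Noteworthy cases}

We return to the diagonal model and recover the convex reformulations of
\eqref{eq:allocation} found in \cite{PBD}. The first one,
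\cite[Theorem~3]{PBD}, concerns the effort of primary control and needs
only the energy balance.

\begin{corollary}[Primary control effort]
If $N=0$ and $S=D$, then
\[
\cost=\frac12\sum_{i=1}^n\frac{v_i}{m_i},
\]
and so problem \eqref{eq:allocation} is convex.
\end{corollary}

\begin{proof}
The $i$-th column of $e^{At}B$ is the state of a free motion whose only
nonzero initial value is $\dot\phi_i(0)=v_i^{1/2}/m_i$, the frequency at
bus $i$. Its contribution to \eqref{eq:H2} is the integral in
\eqref{eq:balance}, which equals $E(0)=v_i/(2m_i)$.
\end{proof}

The second one, \cite[Theorem~4 and Corollary~5]{PBD}, is the case in
which the inner bounds in \eqref{eq:bounds} coincide.

\begin{corollary}[Uniform disturbance-damping ratio]
If $v_i/d_i=\lambda>0$ at every bus, then $\cost=\lambda K/2$. For fixed
weights $s_i$, problem \eqref{eq:allocation} thus amounts to minimizing
the convex function $\sum_i s_i/m_i$ over $\mathcal M$. If instead $S=cM$
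with $c\ge0$, then every allocation has the same cost
$\frac\lambda2\bigl(\trace(NL^\dagger)+cn\bigr)$.
\end{corollary}

\begin{proof}
Put $\underline\lambda=\overline\lambda=\lambda$ in \eqref{eq:bounds},
and note that the first term of \eqref{eq:K} does not depend on $m$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have derived the performance bounds of \cite{PBD} from the definition
of the $\mathscr H_2$ norm, the reciprocity identity
\eqref{eq:reciprocity}, and the energy balance \eqref{eq:balance}. The
squared norm is the energy dissipated by $2n$ free motions of the grid,
with the share lost at bus $i$ weighted by $v_i/d_i$. The unweighted
total is $K/2$, and the bounds result from taking the smallest or the
largest weight. Finding the exact optimum for non-uniform ratios in
general requires the individual shares as well. The gradient algorithm
of \cite{PBD}, which we have not revisited, addresses that separate
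problem.

\begin{thebibliography}{9}

\bibitem{PBD}
B.~K. Poolla, S.~Bolognani, and F.~D\"orfler, ``Optimal placement of
virtual inertia in power grids,'' \emph{IEEE Transactions on Automatic
Control}, vol.~62, no.~12, pp.~6209--6220, 2017, arXiv:1510.01497.

\bibitem{Wang}
Z.~Wang, K.~Xi, A.~Cheng, H.~X. Lin, A.~C.~M. Ran, J.~H. van Schuppen,
and C.~Zhang, ``Synchronization of power systems under stochastic
disturbances,'' \emph{Automatica}, vol.~151, 2023, arXiv:2108.04667.

\bibitem{Wu}
X.~Wu, K.~Xi, A.~Cheng, H.~X. Lin, J.~H. van Schuppen, and C.~Zhang,
``Explicit formulas for the variance of the state of a linearized power
system driven by Gaussian stochastic disturbances,'' 2023,
arXiv:2302.06326.

\bibitem{BLL}
F.~Bonetto, J.~L. Lebowitz, and J.~Lukkarinen, ``Fourier's law for a
harmonic crystal with self-consistent stochastic reservoirs,''
\emph{Journal of Statistical Physics}, vol.~116, pp.~783--813, 2004,
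arXiv:math-ph/0307035.

\bibitem{Willems}
J.~C. Willems, ``Dissipative dynamical systems, Part II: Linear systems
with quadratic supply rates,'' \emph{Archive for Rational Mechanics and
Analysis}, vol.~45, pp.~352--393, 1972.

\bibitem{vdS}
A.~van der Schaft, ``Reciprocity of nonlinear systems,'' 2024,
arXiv:2401.00305.

\bibitem{Pates}
R.~Pates, ``Passive and reciprocal networks: From simple models to simple
optimal controllers,'' 2022, arXiv:2201.12228.

\end{thebibliography}

\end{document}
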